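# Global versus Local Optima of Regularized Quantile Regression: Sharp Rates under Bounded Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing theory for regularized quantile regression gives the same error rate to the $L_1$-regularized estimator and to all feasible local optima, including the global optimum, of the SCAD- or MCP-regularized problem. This paper asks whether the global optimum can be strictly better when the design is well conditioned, and shows that it can. Suppose the covariates are bounded and the error density is bounded below near zero. We characterize the worst-case $L_2$ error of the global optimum by one scalar inequality, valid for every concave penalty that dominates the noise. With $s$ active covariates among $p$, the rate for the SCAD, MCP and $L_0$ penalties is $\sqrt{s\log p/n}+s^{3/2}\log p/n$. No concave penalty improves on this rate without overfitting. The $L_1$-regularized estimator and some local optima can lose the entire signal whenever $n\le s^2\log p$. Bridge penalties produce every exponent between $3/2$ and $2$. For prediction the separation is wider: the global optimum has excess quantile risk $O(s\log p/n)$ once $n\gtrsim s\log p\log^3 n$. The main tool is a uniform lower bound for the sample quantile loss whose tolerance term is a capped $L_1$ norm.

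**Keywords:** Bounded design, Global optimum, Nonconvex penalty, Quantile regression, Restricted nonlinearity

## 1 Introduction

Quantile regression (Koenker and Bassett (1978)) needs no moment assumptions on the errors, which makes it attractive for high-dimensional data. We observe $n$ independent copies of $(X,Y)$, where

$$Y=X^T\beta^*+\epsilon,\qquad P(\epsilon\le 0\mid X)=\tau, \tag{1}$$

and $\beta^*\in\mathbb R^p$ has at most $s$ nonzero slopes. The usual estimators add to the quantile loss either an $L_1$ penalty (QR-LASSO) or a nonconvex penalty (QR-NCP).

Wang and He (2024) obtained the rate $\sqrt{s\log p/n}$ for QR-LASSO and for all feasible local optima of QR-NCP, extending the results of Loh and Wainwright (2015) for smooth losses. These bounds suggest that global optimization brings no gain in rate. They require the error density to be bounded below on an interval whose length depends on the design. We hold that interval fixed and ask: *is the global optimum then better than the local optima, and by how much?*

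The quantile loss is quadratic in expectation near the truth, but only linear far from it. Belloni and Chernozhukov (2011) measured the size of the quadratic region by a restricted nonlinearity coefficient $q$, and required $n\gtrsim s\log p/q^2$. For bounded covariates $q$ can be of order $s^{-1/2}$, so their requirement becomes $n\gtrsim s^2\log p$.

Later fast rates rest on related assumptions. Tan et al. (2022) assume light tails for all linear combinations of the covariates. For the Huber loss, d'Orsi et al. (2021) assume a well-spread design, which for bounded covariates can again force $n\gtrsim s^2\log p$. Chen and Lee (2023) verify their assumptions for $L_0$-regularized quantile regression through restricted nonlinearity or a density bound on an interval that grows with $s$. They ask whether a local density bound is enough. Madrid Padilla and Chatterjee (2022) use only a local bound, and obtain a slow rate for the $L_1$-constrained estimator. We know of no earlier $L_2$ consistency result for these estimators that covers all $s$-sparse vectors and all bounded, well-conditioned designs when $n\ll s^2\log p$.

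Our contributions are as follows.

- For every concave penalty $\phi$ that dominates the noise, the error $r=\|\widehat\beta-\beta^*\|_2$ of the global optimum satisfies
$$\min(r^2,qr)\le Cs\,\phi(r/\sqrt s).$$
This is sharp for every order of $q$ between $s^{-1/2}$ and $1$. For SCAD and MCP, consistency costs a factor $1/q$ in sample size, rather than $1/q^2$.
- No concave penalty, even one chosen with knowledge of $\beta^*$, improves on SCAD and MCP without overfitting.
- When $n\lesssim s\log p/q^2$, the intercept-only fit can be both the QR-LASSO solution and a local optimum of QR-NCP, however strong the signal.
- For SCAD and MCP, the prediction error bound of the global optimum does not involve $q$.

The table gives the resulting worst-case sample sizes for $L_2$ consistency under standard tuning.

| Estimator | Sample size |
|---|---|
| Global optimum with SCAD, MCP or $L_0$ | $n\gg s^{3/2}\log p$, necessary and sufficient |
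| Global optimum with bridge penalty $t^\nu$, $0<\nu<1$ | $n\gg s^{1+1/(2-\nu)}\log p$, necessary and sufficient |
| QR-LASSO | threshold at $n\asymp s^2\log p$ |
| All local optima with SCAD or MCP | $n\gtrsim s^2\log p$ is necessary |

Least squares behaves differently. With normal errors and the same designs, the Lasso attains $\sqrt{s\log p/n}$ once $n\gtrsim s\log p\log^3n$ (Bickel et al. (2009), Rudelson and Zhou (2013)). Zhang et al. (2017) separated local optima of separable penalties from $L_0$-constrained least squares, but used an ill-conditioned design. Our examples have $E(XX^T)=I$.

Section 2 describes the setting. Section 3 treats estimation and Section 4 treats prediction. Section 5 discusses limitations. Proofs are in the appendices.

**Notation.** The letters $c,C$, with or without subscripts, denote positive constants depending only on the constants in (C1)–(C3) below. Unsubscripted constants may change from line to line. We take $n\ge16$, and $p\ge n$ except in Theorem 1. Put

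$$\lambda_0=\sqrt{\log(p\vee n)/n},\qquad \eta=\sqrt s\,\lambda_0 .$$

## 2 Preliminaries

### 2.1 Background

The first coordinate of $X$ is an intercept. Let $S\subset\{2,\dots,p\}$ have size $s\ge1$ and contain the indices of all nonzero slopes. Let $N=\{2,\dots,p\}\setminus S$.

**Condition (C1).** Model (1) holds, and the conditional density of $\epsilon$ is at least $m_0>0$ on $[-b_0,b_0]$.

**Condition (C2).** The eigenvalues of $E(XX^T)$ lie in $[m_1,k_u]$, where $m_1>0$.

**Condition (C3).** $\|X\|_\infty\le K$ almost surely, where $K\ge 1$.

Write $\rho_\tau(u)=u\{\tau-\mathrm I(u<0)\}$ and $Q_n(\beta)=n^{-1}\sum_i\rho_\tau(Y_i-X_i^T\beta)$. With $h(u)=\min(u^2,|u|)$, define

$$D_n(\Delta)=Q_n(\beta^*+\Delta)-Q_n(\beta^*),\qquad D(\Delta)=ED_n(\Delta),\qquad H(\Delta)=Eh(X^T\Delta).$$

The conditional mean of $\rho_\tau(\epsilon-u)-\rho_\tau(\epsilon)$ is $\int_0^u\{P(\epsilon\le z\mid X)-\tau\}\,dz$. Hence, with $c_1=m_0\min(1,b_0)/2\le1/4$,

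$$c_1H(\Delta)\le D(\Delta)\le E|X^T\Delta|. \tag{2}$$

We use the following version of the restricted nonlinearity coefficient:

$$q=\inf\left\{\frac{(E|X^Tv|^2)^{3/2}}{E|X^Tv|^3}:\ 0<\|v\|_1\le8\sqrt s\|v\|_2\right\}.$$

Conditions (C2) and (C3) imply $\sqrt{m_1}/(8K\sqrt s)\le q\le1$. We make no further assumption on $q$.

### 2.2 Penalties and the feasible region

A *penalty* is a nondecreasing concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. A jump at zero is allowed. Examples are the $L_1$, bridge and $L_0$ penalties, SCAD (Fan and Li (2001)) and MCP (Zhang (2010)). Every penalty is subadditive and satisfies

$$\phi(u)\ge\phi(t)\min(u/t,1),\qquad u\ge0,\ t>0. \tag{3}$$

The objective function is $L_n=Q_n+\Phi$, where $\Phi(\beta)=\sum_{j\ge2}\phi(|\beta_j|)$.

Define the capped $L_1$ norm and the feasible region by

$$J(\beta)=\sum_{j=1}^p\min(\lambda_0|\beta_j|,\lambda_0^2),\qquad \mathbb F(\kappa)=\{\beta:J(\beta)\le\kappa\}.$$

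This region contains the $L_1$ ball of radius $\kappa/\lambda_0$, which is the type of side condition used by Wang and He (2024). It also contains every vector with at most $\kappa/\lambda_0^2$ nonzero entries, whatever their size. Separating the entries above and below $\lambda_0$ gives

$$\lambda_0\|v\|_1\le\sqrt{J(v)}\,\|v\|_2+J(v). \tag{4}$$

## 3 Main theory

### 3.1 A lower bound for the sample quantile loss

The first result holds in any dimension, with or without an intercept.

**Theorem 1.** *Assume (C1)–(C3). There are constants $c_*,c_0$ and $C_0\ge1$ with the following property. Put $\kappa_n=c_*/\log^3n$ and suppose $\lambda_0^2\le\kappa_n$. With probability at least $1-(p\vee n)^{-2}$,*

$$D_n(\Delta)\ge c_0D(\Delta)-C_0\{J(\Delta)+\lambda_0^2\}\qquad\text{for all }\Delta\in\mathbb F(2\kappa_n). \tag{5}$$

**Remark 1.** In (5) each coordinate costs at most $C_0\lambda_0^2$, however large it is. The customary tolerance $\lambda_0\|\Delta\|_1$ leads only to $\min(r^2,qr)\lesssim\eta r$, which gives no information when $\eta\gtrsim q$. For least squares, (4) lets the quadratic term absorb the large coordinates, and Zhang and Zhang (2012) use a related null-consistency property to study global optima. That argument is unavailable here. We show instead that the sparse directions in which curvature is lost have small metric entropy.

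### 3.2 Estimation error of the global optimum

Put $k_0=2C_0$. Call a penalty *admissible* if $\phi(\lambda_0)\ge k_0\lambda_0^2$.

**Theorem 2.** *Assume (C1)–(C3) and $(s+1)\lambda_0^2\le\kappa_n$. On the event (5), the following holds for every admissible penalty. If $\widehat\beta\in\mathbb F(\kappa_n)$ and $L_n(\widehat\beta)\le L_n(\beta^*)$, then $r=\|\widehat\beta-\beta^*\|_2$ satisfies*

$$\min(r^2,qr)\le C_1s\,\phi(r/\sqrt s). \tag{6}$$

The theorem covers a global minimizer over any subset of $\mathbb F(\kappa_n)$ that contains $\beta^*$.

**Corollary 1.** *In Theorem 2, fix $k\ge2k_0$. The constants below may also depend on $k$ and on the shape parameter of the penalty.*

*(i) For SCAD or MCP with $\lambda=k\lambda_0$, or for $\phi(t)=k\lambda_0^2\mathrm I(t>0)$,*

$$\|\widehat\beta-\beta^*\|_2\le C\Big(\eta+\frac{\eta^2}q\Big)\le C\Big(\sqrt{\frac{s\log p}n}+\frac{s^{3/2}\log p}n\Big).$$

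*(ii) For $\phi(t)=k\lambda_0^{2-\nu}t^\nu$ with $0<\nu<1$,*

$$\|\widehat\beta-\beta^*\|_2\le C\eta\{1+(\eta/q)^{1/(1-\nu)}\}.$$

*(iii) For $\phi(t)=k\lambda_0t$, we have $\|\widehat\beta-\beta^*\|_2\le C\eta$ if $\eta\le cq$.*

**Remark 2.** Part (iii) is the known rate and growth condition of Belloni and Chernozhukov (2011), included for comparison. Parts (i) and (ii) need no growth condition involving $q$. Part (i) also does not require the concavity of the penalty to be small relative to the curvature of the loss.

### 3.3 Sharpness

Let $m$ be a power of two that divides $s$. Let $w_1,\dots,w_m$ be the rows of an $m\times m$ Hadamard matrix, with $w_1=(1,\dots,1)$. Draw independently $B\sim\mathrm{Bernoulli}(1/2)$, $U$ uniform on $\{1,\dots,m\}$, uniform sign vectors $Z\in\{\pm1\}^{s/m}$ and $Z'\in\{\pm1\}^{p-s-1}$, and $\epsilon\sim N(0,1)$.

*Model $\mathcal M(m,r)$* has $\tau=1/2$ and

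$$x_1=1,\qquad X_S=\sqrt2B\,(w_U\otimes Z),\qquad X_N=\sqrt2(1-B)Z',\qquad \beta^*=\frac r{\sqrt s}\mathbf 1_S.$$

Then $E(XX^T)=I$, $\|\beta^*\|_2=r$, and (C1)–(C3) hold with absolute constants. Lemma B.3 gives $q\asymp m^{-1/2}$, so $m=s$ is the least favorable case. The signal $X^T\beta^*$ vanishes unless $B=U=1$. It is a version of the Dirac comb of Donoho and Stark (1989).

In this subsection and the next, $n\to\infty$ with $s\log p\log^3n=o(n)$, and "with high probability" means with probability tending to one.

**Theorem 3.** *Consider $\mathcal M(m,r)$ with $0<r\le1$ and $p\ge n^4$. Let $\kappa\in[\kappa_n,\infty]$ be nonrandom. There are absolute constants $C_3,c_3,c_4$ such that, with high probability, the following statements hold for all penalties $\phi$ and all global minimizers $\widehat\beta$ of $L_n$ over $\mathbb F(\kappa)$.*

*(i) (Loss of the signal.) We have $\|\widehat\beta-\beta^*\|_2\ge r/4$ whenever*

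$$s\,\phi(r/\sqrt s)\ge C_3\{\min(r^2,qr)+s\log n/n\}. \tag{7}$$

*(ii) (Overfitting.) If $\phi(\lambda_0)\le c_3\lambda_0^2$ and $\widehat\beta$ has at most $2n$ nonzero entries, then*

$$\|\widehat\beta-\beta^*\|_2\ge c_4\min(\kappa,1)/\sqrt{\log p}.$$

Conditions (6) and (7) agree up to constants and the term $s\log n/n$. That term is absorbed when $\phi$ is admissible, $r\ge\eta$, and $p$ exceeds a fixed power of $n$. Because Theorem 3 holds for all penalties at once, it covers every data-driven choice of $\phi$.

**Corollary 2.** *There is an absolute constant $c_5\le1/4$ with the following property. Suppose $\log n\le c_5\log p$ and $q\le c_5\eta$. For each family below there is an $r\le1$ such that, under $\mathcal M(m,r)$ and with high probability, the stated bound holds for all global minimizers and all members of the family with $\phi(\lambda_0)>c_3\lambda_0^2$.*

*(i) All penalties: $\|\widehat\beta-\beta^*\|_2\ge\frac14\min(1,c_5\eta^2/q)$.*

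*(ii) Multiples of $t^\nu$, $0<\nu<1$: $\|\widehat\beta-\beta^*\|_2\ge\frac14\min\{1,\eta(c_5\eta/q)^{1/(1-\nu)}\}$.*

*(iii) Multiples of $t$: $\|\widehat\beta-\beta^*\|_2\ge\frac14$.*

**Remark 3.** When $q>c_5\eta$, parts (i) and (ii) of Corollary 1 give the minimax order $\eta$ (Raskutti et al. (2011)). When $q\le c_5\eta$, Corollary 2 shows that those bounds are attained, including the factor $\log p$, as long as they are below one. Taking $m=s$ gives the first three rows of the table. If $s$ is not a power of two, replace it by the largest power of two below it. In particular, a local density bound does not suffice for the $L_0$-regularized estimator to attain the rate $\eta$.

**Remark 4.** The penalties excluded from Corollary 2 fall under Theorem 3(ii). When $p$ is polynomial in $n$, their error decays at best polylogarithmically. The order $1/\sqrt{\log p}$ also occurs for minimum $L_1$-norm interpolation (Wang et al. (2022)). The limit of $2n$ nonzero entries is met by the basic solutions of linear programming.

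### 3.4 Local optima and QR-LASSO

Let $\widetilde\beta$ have zero slopes and a sample median of $Y$ as its intercept.

**Theorem 4.** *Consider $\mathcal M(m,r)$ with any $r>0$, and suppose $n\le ms\log p$. With high probability, $\widetilde\beta$ is a local minimizer of $L_n$ for every penalty with $\phi'(0+)>2\lambda_0$. On the same event, every QR-LASSO solution with $\lambda>2\lambda_0$ has all slopes equal to zero.*

**Remark 5.** Take $m=s$, $r=1$, $n\asymp s^{7/4}$ and $p$ polynomial in $n$, and use SCAD with the tuning of Corollary 1. The global optimum over $\{\|\beta\|_1\le2\sqrt s\}$ has error $O(s^{-1/4}\log s)$. The same objective has a local minimum in that ball with error at least one. The local linear approximation algorithm (Fan et al. (2014)), started at zero or at QR-LASSO, never acquires a nonzero slope, since each step solves the same QR-LASSO problem.

**Remark 6.** Theorem 4 does not contradict Wang and He (2024). In our model their inequality (C.7) requires $b_0\ge2\sqrt m$, and any density has $m_0\le1/(2b_0)$. Their constants therefore deteriorate as $m$ grows.

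## 4 Quantile prediction error bounds

The quantity $D(\widehat\beta-\beta^*)$ is the excess quantile risk on a new observation, and $D_n(\widehat\beta-\beta^*)$ is its empirical counterpart. The next result does not need exact sparsity.

**Theorem 5.** *Under the conditions of Theorem 1, let $\phi$ be admissible. Suppose $\beta^*,\widehat\beta\in\mathbb F(\kappa_n)$ and $L_n(\widehat\beta)\le L_n(\beta^*)$. On the event (5),*

$$D(\widehat\beta-\beta^*)+|D_n(\widehat\beta-\beta^*)|\le C\{\Phi(\beta^*)+\lambda_0^2\}.$$

**Remark 7.** For SCAD and MCP, tuned as in Corollary 1, the bound is $O(s\log p/n)$ whenever $n\ge Cs\log p\log^3n$. If instead the slopes have $L_1$ norm at most $R$, it is $O(R\lambda_0+\lambda_0^2)$. By (2) and (A.6) below, the intercept-only fits in Theorem 4 have excess risk at least $c\min(r^2,qr)$, where $r$ is arbitrary. Thus the separation in prediction extends from nearly linear to quadratic sample sizes.

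## 5 Discussions

Under bounded designs, the shape of the penalty affects the rate of regularized quantile regression. The global optimum discards a signal when the *value* of the penalty exceeds the loss that the signal explains. A local optimum can discard it when the *slope* of the penalty at zero exceeds the score. The quantile score is bounded, so the second event can persist at any signal strength.

The results have several limitations. The upper bounds use bounded covariates and a side constraint, and the factor $\log^3n$ in that constraint may not be optimal. The matching lower bounds assume that $p$ exceeds a fixed power of $n$. For local optima we prove only a lower bound, and under soft sparsity we treat only prediction. We give no efficient algorithm for finding the global optimum.

## Appendix A Proof of the main theory

Fix $\lambda_0\le\delta\le\gamma\le2$ with $\delta^2\log^3n\le1$. Put $k=\delta^2/\lambda_0^2\in[1,n]$ and

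$$\mathcal B=\{\Delta:J(\Delta)\le\delta^2,\ H(\Delta)\le\gamma^2\}.$$

The functions $J$ and $\sqrt h$ are subadditive, and hence so is $\sqrt H$. By (4), any difference $v$ of two points of $\mathcal B$ satisfies

$$H(v)\le4\gamma^2,\qquad \|v\|_1\le4\sqrt k\max(\|v\|_2,\delta). \tag{A.1}$$

For $T\ge1$ and $|u|\le T$ we have $u^2\le Th(u)$. Thus $m_1\|\Delta\|_2^2\le(1+K\|\Delta\|_1)\gamma^2$ on $\mathcal B$. Since $0\in\mathcal B$, (A.1) gives

$$\sup_{\mathcal B}\|\Delta\|_2\le C(\gamma+\sqrt k\gamma^2),\qquad \sup_{\mathcal B}\|\Delta\|_1\le C(\sqrt k\gamma+k\gamma^2). \tag{A.2}$$

The radius of $\mathcal B$ may be far larger than $\gamma$. The next lemma shows that $\mathcal B$ has small entropy at all scales above $\gamma$. Iterating local entropy bounds is familiar from the discretization of $L_1$ norms (Talagrand (1990), Dai and Temlyakov (2023)).

**Lemma A.1.** *Let $\varepsilon\ge\varepsilon_0:=\max\{1,\sqrt{32/m_1}\}\gamma$ and $\Delta_0\in\mathcal B$. Suppose $\mathcal P\subset\mathcal B$ lies within $L_2$ distance $\varepsilon$ of $\Delta_0$, and its points are more than $\varepsilon/2$ apart. Then*

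$$\log|\mathcal P|\le Cn\delta^2\gamma^4\varepsilon^{-2}\log n.$$

**Proof.** Assume $|\mathcal P|\ge2$, and put $T=m_1\varepsilon^2/(32\gamma^2)\ge1$. For distinct $\Delta,\Delta'\in\mathcal P$, let $u=X^T(\Delta-\Delta')$. By (C2), (C3) and (A.1),

$$Eu^2\ge\frac{m_1\varepsilon^2}4,\qquad E\{u^2\mathrm I(|u|\le T)\}\le4T\gamma^2=\frac{m_1\varepsilon^2}8,\qquad |u|\le8K\sqrt k\,\varepsilon.$$

It follows that $T\le8K\sqrt k\,\varepsilon$ and

$$P(|u|>T)\ge\pi_0:=m_1/(512K^2k). \tag{A.3}$$

Apply Lemma B.1 to the law of $X$, with $R=4\sqrt k\,\varepsilon$, $t=T/2$ and

$$M=\big\lceil128K^2k\varepsilon^2T^{-2}\log(6/\pi_0)\big\rceil.$$

Each $\Delta\in\mathcal P$ receives an approximant $g$, from a fixed set of at most $(2p+1)^M$ vectors, such that

$$P\{|X^T(\Delta-\Delta_0-g)|>T/2\}\le\pi_0/3.$$

By (A.3), distinct points receive distinct approximants. The expression inside the ceiling exceeds one, so $M\le Ck\gamma^4\varepsilon^{-2}\log n$. The lemma follows because $k\log(2p+1)\le Cn\delta^2$. $\square$

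**Lemma A.2.** *With probability at least $1-(p\vee n)^{-3}$,*

$$\sup_{\mathcal B}|D_n-D|\le C_2\big(\delta\gamma+\delta\gamma^2\log^{3/2}n\big).$$

**Proof.** Let $\sigma_i$ be independent signs, and put $W(\Delta)=n^{-1}\sum_i\sigma_iX_i^T\Delta$. The set $\mathcal B$ is symmetric and $\rho_\tau$ is 1-Lipschitz. Symmetrization and contraction give

$$E\sup_{\mathcal B}|D_n-D|\le4E\sup_{\mathcal B}W.$$

Put $\varepsilon_j=2^j\varepsilon_0$. Let $j^*\ge0$ be the first index with $\varepsilon_{j^*}\ge\sup_{\mathcal B}\|\Delta\|_2$. By (A.2), $j^*\le C\log n$.

Start with $\mathcal N_{j^*}=\{0\}$. Given $\mathcal N_j$, choose around each of its points a maximal $\varepsilon_{j-1}$-separated subset of the part of $\mathcal B$ within distance $\varepsilon_j$. Let $\mathcal N_{j-1}$ be the union of these subsets. It is an $\varepsilon_{j-1}$-net of $\mathcal B$, and each of its points has a parent in $\mathcal N_j$ within distance $\varepsilon_j$. Summing Lemma A.1 over the scales $\varepsilon_j,\varepsilon_{j+1},\dots$ gives

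$$\log|\mathcal N_{j-1}|\le Cn\delta^2\gamma^4\varepsilon_j^{-2}\log n.$$

Let $\Gamma$ be as in Lemma B.2. By (A.1), given the covariates, the increment of $W$ between a point of $\mathcal N_{j-1}$ and its parent is sub-Gaussian with variance proxy $\Gamma^2\varepsilon_j^2/n$. The largest such increment has conditional mean at most

$$\Gamma\varepsilon_j\sqrt{2\log|\mathcal N_{j-1}|/n}\le C\Gamma\delta\gamma^2\sqrt{\log n}.$$

The step from a point of $\mathcal B$ to $\mathcal N_0$ has $L_1$ length at most $4\sqrt k\,\varepsilon_0$. It contributes at most

$$4\sqrt k\,\varepsilon_0\,E\Big\|n^{-1}\sum_i\sigma_iX_i\Big\|_\infty\le C\delta\gamma.$$

Since $E\Gamma\le C$, we obtain $E\sup_{\mathcal B}W\le C(\delta\gamma+\delta\gamma^2\log^{3/2}n)$.

Now apply (B.1) with $x=3\log(p\vee n)$. By (A.2), its last two terms are at most

$$C\lambda_0(\gamma+\sqrt k\gamma^2)+C\lambda_0^2(\sqrt k\gamma+k\gamma^2)\le C\delta\gamma.\qquad\square$$

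**Proof of Theorem 1.** Take $c_*\le1/8$. Apply Lemma A.2 to all permitted pairs $(\delta,\gamma)$ of the form $(2^a\lambda_0,2^b\lambda_0)$ with integers $a,b\ge0$. There are at most $n$ pairs, so all the bounds hold with probability at least $1-(p\vee n)^{-2}$. Fix $\Delta$ with $J(\Delta)\le2\kappa_n$.

*Case I: $H(\Delta)\le1$.* Choose the smallest $\delta$ on the grid with $\delta^2\ge J(\Delta)$. Then choose the smallest $\gamma\ge\delta$ on the grid with $\gamma^2\ge H(\Delta)$. We have

$$\delta^2\le\max\{4J(\Delta),\lambda_0^2\}\le8\kappa_n,\qquad \gamma^2\le\max\{4H(\Delta),\delta^2\},$$

so the pair is permitted. For small $c_*$,

$$|D_n(\Delta)-D(\Delta)|\le C_2\delta\gamma+C_2\sqrt{8c_*}\,\gamma^2\le\frac{c_1}8\gamma^2+C\delta^2.$$

By (2), it follows that

$$D_n(\Delta)\ge\tfrac12D(\Delta)-C_0\{J(\Delta)+\lambda_0^2\}, \tag{A.4}$$

where $C_0$ does not depend on $c_*$.

*Case II: $H(\Delta)>1$.* Choose $t\in(0,1)$ with $H(t\Delta)=1$. Since $J(t\Delta)\le J(\Delta)$, (A.4) gives

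$$D_n(t\Delta)\ge c_1/2-3C_0\kappa_n\ge c_1/4,$$

after decreasing $c_*$ if necessary. By convexity, $D_n(\Delta)\ge c_1/(4t)$. Also,

$$tD(\Delta)\le E|tX^T\Delta|\le\sqrt{H(t\Delta)}+H(t\Delta)=2.$$

Hence (5) holds in both cases with $c_0=c_1/8$. $\square$

**Proof of Theorem 2.** Put $\Delta=\widehat\beta-\beta^*\in\mathbb F(2\kappa_n)$. Admissibility and (3) give $J(\Delta)\le\lambda_0^2+\Phi(\Delta)/k_0$. Therefore

$$c_0D(\Delta)-\tfrac12\Phi(\Delta)-k_0\lambda_0^2\le D_n(\Delta)\le\Phi(\beta^*)-\Phi(\widehat\beta). \tag{A.5}$$

Let $t=r/\sqrt s$. If $t\le\lambda_0$, then $s\phi(t)\ge sk_0\lambda_0t\ge r^2$, and (6) holds.

Suppose $t>\lambda_0$, so that $k_0\lambda_0^2\le\phi(t)$. By subadditivity, the right side of (A.5) is at most $\Phi(\Delta_S)-\Phi(\Delta_N)$. By Jensen's inequality, $\Phi(\Delta_S)\le s\phi(t)$. Consequently,

$$2c_0D(\Delta)+\Phi(\Delta_N)\le5s\phi(t).$$

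At most $5s$ entries of $\Delta_N$ exceed $t$ in magnitude. By (3), its other entries have total magnitude at most $5st$. Hence $\|\Delta\|_1\le\sqrt{7s}\,r+5st\le8\sqrt s\,r$.

For any nonzero $\Delta$ in this cone, put $u=X^T\Delta$ and $\omega^2=Eu^2$. Since $h(u)\ge u^2/(1+|u|)$, the Cauchy–Schwarz inequality gives

$$H(\Delta)\ge\frac{(Eu^2)^2}{Eu^2+E|u|^3}\ge\frac{\omega^2}{1+\omega/q}\ge c\min(\|\Delta\|_2^2,\,q\|\Delta\|_2). \tag{A.6}$$

Together with (2), this proves (6). $\square$

**Proof of Corollary 1.** All the listed penalties are admissible. The quantity $s\phi(r/\sqrt s)$ is at most $C\eta^2$ in (i), $k\eta^{2-\nu}r^\nu$ in (ii), and $k\eta r$ in (iii). Solve (6) in each case. $\square$

**Proof of Theorem 3.** Write $\beta=(\alpha,\beta_S,\beta_N)$. Splitting the observations according to $B_i=1$ or $B_i=0$ gives

$$Q_n(\beta)=Q^1(\alpha,\beta_S)+Q^0(\alpha,\beta_N).$$

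*(i)* Fix $|\alpha|\le1$. Let $\sigma_i$ be the first entry of $Z_i$, and put $\widetilde X_i=\sigma_iX_{iS}$ and $\widetilde\epsilon_i=\sigma_i(\epsilon_i-\alpha)$. The vector $\widetilde X_i$ is independent of $(\sigma_i,\epsilon_i)$ and has second moment matrix $I_s$. The error $\widetilde\epsilon_i$ is symmetric. Its density is at most one and is bounded below on $[-1,1]$, uniformly in $\alpha$. This auxiliary model therefore satisfies (C1)–(C3), and its loss difference is

$$\widetilde D_n(v)=Q^1(\alpha,\beta_S^*+v)-Q^1(\alpha,\beta_S^*).$$

Apply Theorem 1 in dimension $s\le n$, where $\lambda_0$ becomes $\lambda_1=\sqrt{\log n/n}$. Every $v\in\mathbb R^s$ has capped norm at most $s\lambda_1^2=o(\log^{-3}n)$. Hence, with probability at least $1-n^{-2}$,

$$\inf_v\widetilde D_n(v)\ge-Cs\lambda_1^2.$$

Next, $\widetilde D_n(-\beta_S^*)$ is an average of independent terms bounded by $\sqrt{2s}\,r$, with variances at most $r^2$. By the upper bound on the density and Lemma B.3, its mean is at most $H(\beta^*)\le\min(r^2,r/\sqrt m)$. Bernstein's inequality bounds its deviation from the mean by $Cr\lambda_1$, with probability at least $1-n^{-2}$. Since $\lambda_1\le m^{-1/2}$, we have $r\lambda_1\le\min(r^2,r/\sqrt m)+\lambda_1^2$.

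Take a union bound over a grid of $\alpha\in[-1,1]$ with spacing $1/n$, and use that $Q^1$ is $1/2$-Lipschitz in $\alpha$. With high probability, for all $|\alpha|\le1$ and $b\in\mathbb R^s$,

$$Q^1(\alpha,0)-Q^1(\alpha,b)\le C\{\min(r^2,qr)+s\log n/n\}. \tag{A.7}$$

Suppose $\|\widehat\beta-\beta^*\|_2<r/4$. Then $|\widehat\alpha|\le1$, and at least $3s/4$ entries of $\widehat\beta_S$ are at least $r/(2\sqrt s)$. By (3),

$$\Phi(\widehat\beta_S)\ge\tfrac38s\,\phi(r/\sqrt s).$$

Replacing $\widehat\beta_S$ by zero preserves feasibility. By optimality, $\Phi(\widehat\beta_S)$ is at most the right side of (A.7). This contradicts (7) if $C_3$ is large enough.

*(ii)* Put $\bar\kappa=\min(\kappa,1)$ and $k=\lfloor\bar\kappa/(2\lambda_0^2)\rfloor$. For large $n$ we have $\bar\kappa/4\le k\lambda_0^2\le\bar\kappa/2$ and $k\le n$. We first construct a fit to the noise that uses $k$ columns.

Let $\zeta_i=\mathrm{sign}(\epsilon_i)$. With high probability, at least $n/3$ observations have $B_i=0$. Condition on $(B_i,\zeta_i)_{i\le n}$. By (B.2), there is an absolute constant $c_2\le1$ such that the events

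$$n^{-1}\sum_i\zeta_ix_{ij}\ge c_2\lambda_0,\qquad j\in N,$$

each have probability at least $p^{-1/2}$. These events are independent and $p\ge n^4$, so with high probability at least $k$ of them occur. Let $A$ consist of the first $k$ such indices. Put

$$\theta=c_2/124,\qquad b=\theta\lambda_0\mathbf 1_A,\qquad u_i=X_{iN}^Tb,\qquad \omega=\theta\sqrt k\,\lambda_0.$$

For a fixed set $A'\subset N$ of size $k$, the variable $y_i=k^{-1/2}\sum_{j\in A'}x_{ij}$ satisfies $E\exp(y_i^2/8)\le2$. Thus $P(\sum_iy_i^2>25n)\le e^{-2n}$. There are at most $p^k\le e^n$ such sets, so $n^{-1}\sum_iu_i^2\le25\omega^2$ with high probability.

For all $|\alpha|\le\omega$,

$$|\epsilon_i-\alpha-u_i|-|\epsilon_i-\alpha|\le-\zeta_iu_i+2|u_i|\,\mathrm I(|\epsilon_i|\le|u_i|+\omega).$$

The magnitudes $|\epsilon_i|$ are independent of the vector $u$. Given $u$, the average of $|u_i|\mathrm I(|\epsilon_i|\le|u_i|+\omega)$ has mean at most $30\omega^2$ and variance at most $25\omega^2/n$. Since $n\omega^2\to\infty$, this average is at most $31\omega^2$ with high probability. With $c_3=c_2\theta/8$, we obtain for all $|\alpha|\le\omega$,

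$$Q^0(\alpha,b)-Q^0(\alpha,0)\le(-c_2\theta/2+31\theta^2)k\lambda_0^2=-2c_3k\lambda_0^2. \tag{A.8}$$

If $|\widehat\alpha|>\omega$, the conclusion already holds. Otherwise, compare $\widehat\beta$ with $(\widehat\alpha,\widehat\beta_S,b)$. This point is feasible, because its capped norm is at most $(s+1+k)\lambda_0^2\le\kappa$. Also $\Phi(b)\le k\phi(\lambda_0)\le c_3k\lambda_0^2$. Optimality and (A.8) give

$$Q^0(\widehat\alpha,\widehat\beta_N)-Q^0(\widehat\alpha,0)\le-c_3k\lambda_0^2.$$

As $\alpha$ varies, the signs of $\epsilon_i-\alpha$ take at most $n+1$ patterns, with the convention $\mathrm{sign}(0)=1$. Apply Hoeffding's inequality given the errors, and take a union bound over patterns and columns. With high probability, for every $\alpha$ the function $Q^0(\alpha,\cdot)$ has a subgradient at zero with sup norm at most $C\lambda_0$. Convexity then yields

$$\|\widehat\beta_N\|_1\ge ck\lambda_0\ge c\bar\kappa/\lambda_0.$$

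Dividing by $\sqrt{2n}$ proves the claim. $\square$

**Proof of Corollary 2.** Use $\nu=0$ in (i) and $\nu=1$ in (iii). In each part, let $r$ be four times the asserted bound. Then $\eta\le r\le1$ and $qr\le c_5\eta^{2-\nu}r^\nu$. Moreover,

$$s\log n/n\le c_5\eta^2\le c_5\eta^{2-\nu}r^\nu,\qquad s\phi(r/\sqrt s)\ge c_3\eta^{2-\nu}r^\nu.$$

Thus (7) holds if $c_5\le c_3/(2C_3)$. $\square$

**Proof of Theorem 4.** The intercept $\widetilde\alpha$ is a median. We can therefore choose subgradients $\zeta_i\in[-1,1]$ of $|\cdot|$ at $Y_i-\widetilde\alpha$ that sum to zero and depend only on the responses. Put $g_j=(2n)^{-1}\sum_i\zeta_ix_{ij}$. For every $\beta$,

$$Q_n(\beta)\ge Q_n(\widetilde\beta)-\max_{j\ge2}|g_j|\sum_{j\ge2}|\beta_j|. \tag{A.9}$$

Let $u_i=X_i^T\beta^*$, and condition on $(B_i,U_i,u_i,\epsilon_i)_{i\le n}$. The rows remain independent and the $\zeta_i$ are fixed. By symmetry, the conditional mean of $x_{ij}$ is $u_i/(r\sqrt s)$ for $j\in S$, and zero for $j\in N$. Hoeffding's inequality gives, with high probability,

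$$\max_{j\ge2}|g_j|\le\frac1{2n}\sum_i\frac{|u_i|}{r\sqrt s}+\frac32\lambda_0.$$

The average of $|u_i|/(r\sqrt s)$ has mean at most $(2ms)^{-1/2}$ by Lemma B.3, and variance at most $1/(ns)$. Since $m=o(n)$, it is at most $(ms)^{-1/2}\le\lambda_0$ with high probability. Hence $\max_{j\ge2}|g_j|\le2\lambda_0$.

If $\phi'(0+)>2\lambda_0$, then $\phi(t)>2\lambda_0t$ for all small $t>0$. For the $L_1$ penalty this holds for all $t>0$. Both claims now follow from (A.9). $\square$

**Proof of Theorem 5.** Inequality (A.5) did not use sparsity. Combining it with $\Phi(\Delta)\le\Phi(\widehat\beta)+\Phi(\beta^*)$ gives

$$c_0D(\Delta)+\tfrac12\Phi(\widehat\beta)\le\tfrac32\Phi(\beta^*)+k_0\lambda_0^2.$$

Substituting this into (A.5) yields $-2\Phi(\beta^*)-2k_0\lambda_0^2\le D_n(\Delta)\le\Phi(\beta^*)$. $\square$

## Appendix B Additional technical results

Symmetrization, contraction, Dudley's bound and the concentration inequalities used here can be found in Boucheron et al. (2013). We use Talagrand's inequality in the following form. Let $F=\sup_f|n^{-1}\sum_if(\xi_i)-Ef(\xi_1)|$ for i.i.d. $\xi_i$, where every $f$ satisfies $|f|\le A$ and $Ef^2\le v^2$. With probability at least $1-e^{-x}$,

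$$F\le2EF+Cv\sqrt{x/n}+CAx/n. \tag{B.1}$$

We also use the standard lower tail bound for a sum $T_l$ of $l$ independent signs:

$$P(T_l\ge x)\ge c\exp(-Cx^2/l),\qquad 0\le x\le l/4. \tag{B.2}$$

The first lemma below is Maurey's argument (Pisier (1981)), and the second follows Rudelson and Vershynin (2008).

**Lemma B.1.** *Let $\mu$ be a probability measure on $[-K,K]^p$. Let $G$ be the set of averages of $M$ elements of $\{0,\pm Re_1,\dots,\pm Re_p\}$, where the $e_j$ are the coordinate vectors, so that $|G|\le(2p+1)^M$. If $\|v\|_1\le R$ and $t>0$, then some $g\in G$ satisfies*

$$\mu\{x:|x^T(v-g)|>t\}\le2\exp\{-Mt^2/(2K^2R^2)\}.$$

**Proof.** The vector $v$ is the mean of a distribution on $\{0,\pm Re_j\}$. Let $g$ be the average of $M$ independent draws from it. Apply Hoeffding's inequality for each $x$, and integrate over $\mu$. $\square$

**Lemma B.2.** *Suppose $1\le k\le n$ and $k\lambda_0^2\log^3n\le1$. Let $V=\{v:\|v\|_2\le1,\ \|v\|_1\le4\sqrt k\}$ and $\Gamma^2=\sup_Vn^{-1}\sum_i(X_i^Tv)^2$. Then $E\Gamma\le C$.*

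**Proof.** By symmetrization,

$$E\Gamma^2\le k_u+2E\sup_Vn^{-1}\sum_i\sigma_i(X_i^Tv)^2.$$

Condition on the covariates and put $d(v,v')=\max_i|X_i^T(v-v')|$. The increments of the process on the right are bounded by $2\Gamma d$, and are sub-Gaussian with scale $2\Gamma d/\sqrt n$.

Apply Lemma B.1 to the empirical measure, with its right side smaller than $1/n$. For $t\le8K\sqrt k$, the logarithm of the $t$-covering number of $(V,d)$ is then at most $Ckt^{-2}\log n\log(2p+1)$. Dudley's bound, stopped at scale one, shows that the conditional expected supremum is at most

$$C\Gamma(1+\sqrt k\lambda_0\log^{3/2}n)\le C\Gamma.$$

Hence $(E\Gamma)^2\le k_u+CE\Gamma$. $\square$

**Lemma B.3.** *In $\mathcal M(m,r)$, we have $E|X^T\beta^*|\le r/\sqrt{2m}$ and $c/\sqrt m\le q\le1/\sqrt{2m}$.*

**Proof.** The variable $X^T\beta^*$ has second moment $r^2$ and vanishes outside an event of probability $1/(2m)$. Hölder's inequality gives both upper bounds.

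For the lower bound on $q$, let $\|v\|_2=1$. Given $(B,U)$, the variable $X_S^Tv_S$ is a weighted sum of independent signs. Its conditional variance $a^2$ satisfies $a^2\le2m$ and $Ea^2\le1$. Khintchine's inequality gives $E|X_S^Tv_S|^3\le CEa^3\le C\sqrt m$, and likewise $E|v_1+X_N^Tv_N|^3\le C$. Since $E(X^Tv)^2=1$, the claim follows. $\square$
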